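\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ul}{\underline{u}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Mean-time path planning under an ensemble of currents:\\
sharp limits of the Hamilton-Jacobi approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An underwater vehicle that holds several forecasts of the current may look for the path of least mean travel time. Valyou, Brandman and Lee proposed a system of static Hamilton-Jacobi equations for this problem. We show that for time-dependent currents the system need not give the optimal path, and we determine its worst case. The currents are planar, Lipschitz, and at most $\kappa<1$ times as fast as the vehicle. The regret of a path is its expected delay relative to a vehicle that knows which forecast is correct. Let $\Lambda$ bound the length of an optimal path times the Lipschitz constant in time of the reciprocal ground speed. Every solution of the system yields a path whose regret is at most $e^{2\Lambda}$ times the least possible. For fixed $\kappa$ and $\Lambda$, a discretization attains this bound up to an additive tolerance, in time polynomial in the input size, the Lipschitz constant and the inverse tolerance. The factor is sharp for the system already with two smooth forecasts. For ensembles of unrestricted size, attaining any smaller factor is NP-hard. When $\Lambda$ and the weights are unrestricted, the system's worst-case ratio of mean travel times and the threshold of NP-hardness both equal $(1+\kappa)/(1-\kappa)$, the ratio guaranteed by the straight line.
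\end{abstract}

\section{Introduction}

A battery-powered underwater vehicle is not much faster than the water around it, so its route has to be planned against a forecast of the current. When forecasts disagree, it is natural to choose one geometric path that minimizes the travel time averaged over an ensemble. How close to this minimum can an efficient method come?

With a single forecast, it never hurts to reach an intermediate point early. The least arrival time therefore solves a static Hamilton-Jacobi equation, even if the current depends on time~\cite{Vlad}, and it can be computed by methods such as fast sweeping~\cite{KOQ}. Valyou, Brandman and Lee~\cite{VBL} carry this approach over to an ensemble of $n$ forecasts. They couple a Hamilton-Jacobi equation for the mean time to $n$ transport equations for the individual times. Their derivation assumes that the initial parts of a mean-optimal path are mean-optimal.

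On networks with random time-dependent travel times, this assumption is known to fail. Hall~\cite{Hall} gave examples, and Wellman, Ford and Larson~\cite{WFL} note that pruning paths by any rule stronger than stochastic dominance can be arbitrarily costly. Nikolova, Brand and Karger~\cite{NBK} prove hardness results for routing with nonlinear costs of the arrival time. For steady currents in the plane, Hu, Kong and Yang~\cite{HKY} estimate the loss from planning with one perturbed forecast. These results do not say how much the system of~\cite{VBL} loses, or whether another method could lose less.

The closest quantitative results that we know come from combinatorial optimization. Iyer, Jegelka and Bilmes~\cite{IJB} show that replacing a monotone submodular cost of curvature $c$ by a linear cost loses a factor of at most $1/(1-c)$, and they give corresponding oracle lower bounds, including one for shortest paths. Our upper bound has a similar form. Carlson, Makarychev and Mosenzon~\cite{CMM} reduce label cover problems to shortest paths with vector costs. Our reduction likewise lets a path choose labels, and it tests them against random sets in the manner of the reductions to set cover~\cite{LY,Feige}.

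We measure a path by its regret. Write $u$ for the least mean travel time, $U$ for the mean travel time of the path returned by the system, and $\ul$ for the mean of the $n$ deterministic optimal times. The least regret is $u-\ul$, known in stochastic programming as the expected value of perfect information. For Lipschitz currents that are at most $\kappa<1$ times as fast as the vehicle, we prove that every solution of the system satisfies
\begin{equation}\label{eq:main}
U-\ul\le e^{2\Lambda}\,(u-\ul),
\qquad
U\le Ku,\qquad K:=\frac{1+\kappa}{1-\kappa}.
\end{equation}
Here $\Lambda$ is a dimensionless measure of the unsteadiness of the currents, defined in Section~\ref{sec:regret}. The first factor depends neither on $n$ nor on the spatial gradients of the currents. The second inequality is elementary, and the straight line satisfies it too.

Our main results show that neither factor can be lowered, in two senses. First, the system comes arbitrarily close to each factor on ensembles of two smooth currents. For the factor $K$, we let one weight tend to zero and place no bound on $\Lambda$. In particular, the system does not characterize $u$. Second, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method attains a smaller factor in either inequality on ensembles of unrestricted size, again with no bound on $\Lambda$ in the case of $K$. Thus the system is inexact, but its worst-case factor for regret is the best that an efficient method can have.

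Section~\ref{sec:2} sets up the model and proves \eqref{eq:main}. Section~\ref{sec:3} gives a polynomial-time discretization with the same factor for regret. Section~\ref{sec:4} constructs the ensembles behind the lower bounds, and Section~\ref{sec:5} discusses what remains open. A combinatorial lemma is proved in Appendix~A.

\section{Governing System: Regret Framework}\label{sec:2}

\subsection{Transport Model}

We use the model of~\cite{VBL} on the whole plane. Units are chosen so that the vehicle's maximum speed through the water is $1$, the starting point is $\bx_S=(0,0)$ and the target is $\bx_E=(1,0)$. An \emph{ensemble} consists of Lipschitz currents $\bv_1(\bx,t),\dots,\bv_n(\bx,t)$ with $|\bv_i|\le\kappa<1$, together with weights $p_i>0$ of sum $1$. Under forecast $i$, the largest ground speed in the unit direction $\be$ is
\[
s_i(\bx,t,\be)=\bv_i\cdot\be+\sqrt{1-(\bv_i\cdot\be^\perp)^2}.
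\]
We call its reciprocal the \emph{pace}, and extend it by $F_i(\bx,t,a\be)=a/s_i(\bx,t,\be)$ for $a\ge0$.

The function $F_i(\bx,t,\cdot)$ is the gauge of the unit disc centered at $\bv_i(\bx,t)$. It is therefore sublinear, and the triangle inequality is strict for two distinct unit vectors. With $P_-=1/(1+\kappa)$ and $P_+=1/(1-\kappa)$, we have $K=P_+/P_-$ and
\begin{equation}\label{eq:gauge}
P_-|\xi|\le F_i(\bx,t,\xi)\le P_+|\xi|,
\qquad
\xi\cdot\be\le(1+\bv_i\cdot\be)\,F_i(\bx,t,\xi)\quad(|\be|=1).
\end{equation}
The pace in a unit direction is $P_+^2$-Lipschitz as a function of the current. Indeed, differentiating $|s\be-\bv|=1$ and using $s\ge1-|\bv|$ gives
\[
|\nabla_{\bv}(1/s)|=\frac1{s^2(s-\bv\cdot\be)}=\frac{2}{s(s^2+1-|\bv|^2)}\le\frac1{(1-|\bv|)^2}.
\]
Let $L$ be the least common Lipschitz constant of the functions $t\mapsto F_i(\bx,t,\be)$ with $|\be|=1$. Then
\begin{equation}\label{eq:L}
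L\le P_+^2\max_i\|\partial_t\bv_i\|_\infty .
\end{equation}

\subsection{Mean Reachability Time and Regret}\label{sec:regret}

A \emph{path} is a curve $\gamma$ of finite length $|\gamma|$ that starts at $\bx_S$ and is parametrized by arclength. Its \emph{clocks} $t_i$ and its mean travel time are given by
\begin{equation}\label{eq:clock}
t_i'=F_i(\gamma,t_i,\gamma'),\qquad t_i(0)=0,\qquad \bar T(\gamma)=\sum_ip_i\,t_i(|\gamma|).
\end{equation}
Taking infima over paths that end at $\bx$, we define
\[
u(\bx)=\inf_\gamma\bar T(\gamma),\qquad
u_i(\bx)=\inf_\gamma t_i(|\gamma|),\qquad
\ul(\bx)=\sum_ip_iu_i(\bx).
\]
The \emph{regret} of a path that ends at $\bx$ is $R(\gamma)=\bar T(\gamma)-\ul(\bx)\ge0$.

Consider a curve of length $d$ from $\bx$ to $\by$, and let $\Phi_i(t)$ be the arrival time under forecast $i$ for departure at time $t$. Gronwall's inequality gives
\begin{equation}\label{eq:flow}
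e^{-Ld}(\tilde t-t)\le\Phi_i(\tilde t)-\Phi_i(t)\le e^{Ld}(\tilde t-t)\qquad(t\le\tilde t).
\end{equation}
Appending the curve to nearly optimal paths to $\bx$ gives
\begin{equation}\label{eq:dpp}
u_i(\by)\le\Phi_i(u_i(\bx)).
\end{equation}
In particular, $u_i$ is $P_+$-Lipschitz.

We say that the ensemble has \emph{unsteadiness at most $\Lambda$} if the infimum defining $u(\bx_E)$ is unchanged when it is restricted to paths with $L|\gamma|\le\Lambda$. This implies $L\le\Lambda$. Conversely, a path to $\bx_E$ longer than $K$ is slower than the straight segment under every forecast, so the unsteadiness is always at most $KL$.

\subsection{The Hamilton-Jacobi System}

After division of its first equation by a positive factor, the system of~\cite[Proposition~1]{VBL} reads
\begin{subequations}\label{eq:HJ}
\begin{align}
&\min_{|\be|=1}\Big\{\sum_ip_iF_i(\bx,T_i,\be)-\nabla U\cdot\be\Big\}=0,\label{eq:HJa}\\
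&\nabla T_i\cdot\be^*=F_i(\bx,T_i,\be^*),\qquad i=1,\dots,n,\label{eq:HJb}\\
&U(\bx_S)=T_i(\bx_S)=0,
\end{align}
\end{subequations}
where $\be^*$ is the minimizer in \eqref{eq:HJa}. We write $U$ for the unknown in order to distinguish it from $u$.

A \emph{classical solution} is nonnegative, continuous, and $C^1$ away from $\bx_S$. Since the $T_i$ may jump where two routes meet, we also use a wider notion. A \emph{weak solution} consists of functions $T_i$ such that $U=\sum_ip_iT_i$ is locally Lipschitz and the following hold.
\begin{itemize}
\item[(W1)] Equation \eqref{eq:HJa} holds almost everywhere.
\item[(W2)] Every point is the end of a path whose clocks satisfy $t_i(s)=T_i(\gamma(s))$ for all $i$ and $s$.
\end{itemize}
Condition (W2) is an integrated form of the transport equations. We call such a path a \emph{returned path}. Its mean travel time is the value of $U$ at its end, so $U\ge u$ and $T_i\ge u_i$.

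Every classical solution is a weak solution. To see this, note that \eqref{eq:HJa} gives $|\nabla U|\le P_+$. By the strict triangle inequality, $\be^*$ is unique, and so it is continuous away from $\bx_S$. Follow a maximal integral curve of $-\be^*$ from a given point. Along it, $T_1\ge0$ decreases at rate at least $P_-$, so the curve has finite length and must end at $\bx_S$. The reversed curve satisfies (W2). Along it $U'=\sum_ip_it_i'$, which gives $U=\sum_ip_iT_i$.

\subsection{A Guarantee for the Returned Path}

\begin{theorem}\label{thm:upper}
Every weak solution of \eqref{eq:HJ} satisfies $U\le Ku$ and
\[
U(\bx)-\ul(\bx)\le e^{2L|\gamma|}R(\gamma)\qquad\text{for every path $\gamma$ that ends at $\bx$.}
\]
In particular, \eqref{eq:main} holds at $\bx_E$ if the unsteadiness is at most $\Lambda$.
\end{theorem}

\begin{proof}
Suppose that $\nabla U(\bx)\cdot\be\le Q(\bx,\be)$ for almost every $\bx$ in an open set and all unit $\be$, with $Q$ continuous. By mollifying $U$, we obtain
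\begin{equation}\label{eq:along}
(U\circ\gamma)'\le Q(\gamma,\gamma')\quad\text{almost everywhere along every path in that set.}
\end{equation}
The choice $Q=P_+$ gives $U(\bx)\le P_+|\bx|\le Ku(\bx)$.

Now fix a path $\gamma$. Define its mean defect with respect to the deterministic problems by
\[
E(s)=\sum_ip_i\Big[F_i\big(\gamma,u_i(\gamma),\gamma'\big)-(u_i\circ\gamma)'\Big].
\]
Applied to $\gamma|_{[s,s+h]}$, inequality \eqref{eq:dpp} gives $\int_s^{s+h}E\ge-O(h^2)$. Hence $E\ge0$ almost everywhere.

Let $R(s)=\sum_ip_i\big(t_i(s)-u_i(\gamma(s))\big)$ be the regret of $\gamma|_{[0,s]}$. Every term of this sum is nonnegative, so \eqref{eq:clock} gives
\begin{equation}\label{eq:Rprime}
|R'-E|\le L\sum_ip_i\,|t_i-u_i(\gamma)|=LR .
\end{equation}
Since $T_i\ge u_i$, condition (W1) gives in the same way
\[
\nabla U\cdot\be\le\sum_ip_iF_i(\bx,T_i,\be)\le\sum_ip_iF_i(\bx,u_i,\be)+L(U-\ul)
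\]
almost everywhere. The last expression is continuous. By \eqref{eq:along}, the function $D(s)=(U-\ul)(\gamma(s))$ satisfies $D'\le E+LD$. As $D(0)=R(0)=0$ and $E\ge0$, Gronwall's inequality yields
\[
D(|\gamma|)\le e^{L|\gamma|}\int_0^{|\gamma|}E\,ds,
\qquad
R(\gamma)\ge e^{-L|\gamma|}\int_0^{|\gamma|}E\,ds .
\]
Combining the two inequalities proves the theorem.
\end{proof}

\begin{remark}
The returned path is optimal if the currents are steady, and also if one path to the target is optimal for all forecasts. In general, $u\ge\ul+e^{-2\Lambda}(U-\ul)$ at $\bx_E$. A solution of the system and the $n$ deterministic times therefore bound $u(\bx_E)$ from both sides.
\end{remark}

\begin{remark}
The same guarantee is available without coupled equations. Consider the single minimum-time problem with pace $\sum_ip_iF_i(\bx,u_i(\bx),\be)+L(t-\ul(\bx))$. Its arrival time along $\gamma$ exceeds $\ul$ by $J(\gamma)=\int_0^{|\gamma|}e^{L(|\gamma|-s)}E\,ds$. By \eqref{eq:Rprime}, $R(\gamma)\le J(\gamma)\le e^{2L|\gamma|}R(\gamma)$. A minimizer of $J$ thus satisfies the regret bound of Theorem~\ref{thm:upper}.
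\end{remark}

\section{Numerical Approximation}\label{sec:3}

Theorem~\ref{thm:upper} does not assert that a solution exists. To compare it with a computational lower bound, we now give a discrete form of \eqref{eq:HJ} that always has a solution.

\subsection{Computational Model}

The constants $\kappa$ and, where it appears, $\Lambda$ are fixed positive rationals. An input consists of rational weights, a description of the currents, a bound $M\ge1$ on their Lipschitz constants, and a tolerance $\eta>0$. The description allows the currents to be evaluated at a rational point in time polynomial in the input length, the bit length of the point and the inverse accuracy. A \emph{polynomial planner} outputs a polygon $\hat\gamma$ from $\bx_S$ to $\bx_E$, with rational vertices, in time polynomial in the input length, $M$ and $1/\eta$.

\subsection{A Single-Label Scheme}

For an integer $m$, take as nodes the points of $m^{-2}\mathbb Z^2$ with $|\bx|\le K+1$. Let $\Phi_i^{\bx\by}$ be the arrival time map of the segment from $\bx$ to $\by$. Euler's method followed by upward rounding computes an approximation with
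\[
\Phi_i^{\bx\by}\le\tilde\Phi_i^{\bx\by}\le\Phi_i^{\bx\by}+m^{-2}
\]
in time polynomial in the input length, $M$ and $m$, provided $L\le\Lambda$. We run Dijkstra's algorithm, keeping one vector $(T_1,\dots,T_n)$ at each node and comparing vectors by their mean $U=\sum_ip_iT_i$.
\begin{enumerate}
\item Set $T_i(\bx_S)=0$, and $T_i=\infty$ at all other nodes.
\item Among the nodes not yet accepted, accept a node $\bx$ with the least $U$.
\item For each node $\by$ not yet accepted, replace its vector by $\big(\tilde\Phi_i^{\bx\by}(T_i(\bx))\big)_{i\le n}$ if this lowers $U(\by)$. In that case, record $\bx$ as the predecessor of $\by$.
\item Repeat steps 2 and 3 until all nodes are accepted. Output the chain of predecessors of $\bx_E$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
For a suitable $m=O(1+M/\eta)$, this scheme is a polynomial planner on ensembles of unsteadiness at most $\Lambda$, and its output satisfies
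\[
R(\hat\gamma)\le e^{2\Lambda}\big(u(\bx_E)-\ul(\bx_E)\big)+\eta .
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $\kappa$ and $\Lambda$. Nodes are accepted in nondecreasing order of $U$. Hence, whichever of two nodes $\bx,\by$ is accepted first, the final labels satisfy
\begin{equation}\label{eq:relax}
U(\by)\le\sum_ip_i\Phi_i^{\bx\by}(T_i(\bx))+m^{-2}.
\end{equation}
The labels dominate the clocks of the chain of predecessors. Thus $T_i\ge u_i$ and $\bar T(\hat\gamma)\le U(\bx_E)$.

Consider any polygon of length $\ell$ through nodes $\bx_S=\bx_0,\dots,\bx_m=\bx_E$, with edge lengths $d_k$. Let $R_k$ be the regret of its first $k$ edges, and put
\[
D_k=(U-\ul)(\bx_k),\qquad
E_k=\sum_ip_i\big[\Phi_i^{\bx_{k-1}\bx_k}(u_i(\bx_{k-1}))-u_i(\bx_k)\big]\ge0 .
\]
By \eqref{eq:flow} and \eqref{eq:relax},
\[
D_k\le E_k+e^{Ld_k}D_{k-1}+m^{-2},\qquad R_k\ge E_k+e^{-Ld_k}R_{k-1}.
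\]
It follows that
\begin{equation}\label{eq:disc}
R(\hat\gamma)\le D_m\le e^{2L\ell}R_m+e^{L\ell}/m .
\end{equation}

Now let $\gamma$ be a path to $\bx_E$ with $L|\gamma|\le\Lambda$ and $|\gamma|\le K$. Such paths suffice in the infimum defining $u(\bx_E)$. Cut $\gamma$ into $m$ arcs of equal length and move each cut point to a nearest node. The resulting polygon has length $\ell\le|\gamma|+O(1/m)$.

Suppose that an arc starts at $\bx$ and is entered at time $t$. It takes time $\int F_i(\bx,t,\gamma')\,ds+O(Mm^{-2})$. The corresponding edge, entered at the same time, takes time $F_i(\bx,t,\int\gamma'\,ds)+O(Mm^{-2})$. By sublinearity, the edge is slower by at most $O(Mm^{-2})$. Summing these errors with \eqref{eq:flow} gives $R_m\le R(\gamma)+O(M/m)$. Then \eqref{eq:disc} gives $R(\hat\gamma)\le e^{2\Lambda}R(\gamma)+O(M/m)$, and we take the infimum over $\gamma$. There are $O(m^4)$ nodes, so the running time is polynomial.
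\end{proof}

\section{Extremal Examples}\label{sec:4}

Each example has two stages. In a small disc around $\bx_S$, steady currents let the path choose which forecasts it will be late in. Outside the disc, time-dependent currents enlarge some of these delays and not others. Section~\ref{sec:radial} sets up this structure. Section~\ref{sec:two} applies it to the system \eqref{eq:HJ}, and Sections~\ref{sec:many} and~\ref{sec:div} apply it to arbitrary polynomial planners.

\subsection{Radial Currents}\label{sec:radial}

Let $(r,\varphi)$ be polar coordinates and $\be_r$ the outward unit vector. We refer to the ray $\varphi=0$ as the axis. Take Lipschitz functions $g_i(r,\varphi,z)$ that vanish for $r$ near $0$ and for $r\ge2$, and that satisfy $P_-\le1+g_i\le P_+$. Define
\begin{equation}\label{eq:radial}
\bv_i(\bx,t)=\Big(\frac1{1+g_i(r,\varphi,t-r)}-1\Big)\be_r .
\end{equation}
Then $|\bv_i|\le\kappa$. For a path $\gamma$, put $\rho(s)=\max_{\tilde s\le s}|\gamma(\tilde s)|$, and call $z_i=t_i-\rho$ its \emph{delay} under forecast $i$.

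\begin{lemma}\label{lem:radial}
The currents \eqref{eq:radial} have the following properties.
\begin{itemize}
\item[(i)] Every path satisfies $z_i'\ge\rho'\,g_i(\rho,\varphi,z_i)$ almost everywhere, where $\varphi$ is the angle of $\gamma(s)$. Equality holds while the path moves outward along a ray with $|\gamma|=\rho$.
\item[(ii)] An outgoing path can cross a current-free annulus of width $d$ in the unit disc, and turn through an angle $\Delta$, while adding at most $\Delta^2/(2d)$ to each delay.
\item[(iii)] Let $Z_i(r,\varphi)$ be the delay along the ray of angle $\varphi$. If the $Z_i$ are $C^1$ and $\sum_ip_iZ_i$ does not depend on $\varphi$, then $T_i=r+Z_i$ and $U=\sum_ip_iT_i$ form a classical solution of \eqref{eq:HJ}. The rays are returned paths.
\item[(iv)] If $|g_i|\le\nu$ and $|\partial_zg_i|\le\lambda$, then the unsteadiness is at most $(1+O(\nu))\lambda$ as $\nu\to0$.
\end{itemize}
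\end{lemma}

\begin{proof}
By \eqref{eq:gauge},
\begin{equation}\label{eq:calib}
F_i(\bx,t,\xi)\ge(1+g_i)\,\xi\cdot\be_r,\qquad\text{with equality for }\xi=\be_r .
\end{equation}
At almost every $s$ with $\rho'>0$, we have $|\gamma|=\rho$ and $\gamma'\cdot\be_r=\rho'$. Where $\rho'=0$, we have $z_i'=t_i'\ge0$. This proves (i). For (ii), let $\varphi$ be linear in $r$; the resulting arc has length at most $\sqrt{d^2+\Delta^2}$. In (iii), $\partial_rT_i=1+g_i$ and $\nabla U=\sum_ip_i(1+g_i)\be_r$, so \eqref{eq:calib} gives \eqref{eq:HJ} with $\be^*=\be_r$. In (iv), the currents have speed $O(\nu)$ and $|\partial_t\bv_i|\le(1+O(\nu))\lambda$. We apply \eqref{eq:L} and the bound $KL$ on the unsteadiness with this speed in place of $\kappa$.
\end{proof}

Fix $0<\eps\le1/10$. Let $0\le\zeta(r)\le1$ be a Lipschitz cutoff that vanishes outside $[2\eps,2]$ and equals $1$ on $[3\eps,1]$. Put $\ell=\int_0^1\zeta\,dr\in[1-3\eps,1]$. We always take
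\begin{equation}\label{eq:stages}
g_i(r,\varphi,z)=c_i(r,\varphi)+\zeta(r)\,G_i(r,\varphi,z),
\end{equation}
where $c_i\ge0$ is compactly supported in $0<r<\eps$. Let $y_i$ be the delay of a path when it first reaches the circle $r=\eps$. Lemma~\ref{lem:radial}(i) gives
\begin{equation}\label{eq:first}
y_i\ge\int c_i(\rho,\varphi)\,\rho'\,ds\ge0 .
\end{equation}

For a Lipschitz function $G(r,z)$, let $\phi_G(y)$ be the value at $r=1$ of the solution of $dz/dr=\zeta G(r,z)$ with $z(\eps)=y$. The map $\phi_G$ is increasing. Lemma~\ref{lem:radial}(i) and comparison for scalar differential equations show that
\begin{equation}\label{eq:second}
G_i\ge G\quad\Longrightarrow\quad t_i(|\gamma|)\ge1+\phi_G(y_i)\ \text{ for every path $\gamma$ to $\bx_E$.}
\end{equation}
Equality holds if $G_i=G$ on the axis and the path follows the axis from its first arrival at $r=\eps$.

One second stage will be used twice. It gives a following current to a punctual vehicle and an opposing current to a late one. Let $0<\omega\le\eps$ and $\lambda_\omega=\eps^{-1}\lceil\log_2(P_+/\omega)\rceil$. Let $H$ be a nondecreasing Lipschitz function with values in $[0,P_+-P_-]$ such that
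\[
H(w)=0\quad(w\le0),\qquad H(w)\ge\min\{P_+-P_-,\lambda_\omega w\}\quad(w\ge\omega).
\]
Define
\[
z_0(r)=(P_--1)\int_0^r\zeta,\qquad C_\omega(r,z)=P_--1+H\big(z-z_0(r)-\omega\big).
\]
Note that $P_-\le1+\zeta C_\omega\le P_+$.

\begin{lemma}\label{lem:cliff}
If $y\le\omega$, then $1+\phi_{C_\omega}(y)\le P_-+4\eps$. If $y\ge2\omega$, then $1+\phi_{C_\omega}(y)\ge(1-4\eps)P_+$.
\end{lemma}

\begin{proof}
The function $w=z-z_0-\omega$ solves $w'=\zeta H(w)$ with $w(\eps)=y-\omega$. If $y\le\omega$, it is constant, and $1+\phi_{C_\omega}(y)=P_-+(1-P_-)(1-\ell)+y\le P_-+4\eps$.

If $y\ge2\omega$, then $w$ is nondecreasing and at least $\omega$. Suppose that $H(w(4\eps))<P_+-P_-$. Then $w'\ge\lambda_\omega w$ on $[3\eps,4\eps]$, so $w(4\eps)\ge\omega e^{\eps\lambda_\omega}\ge P_+$. Since $\lambda_\omega\ge1$, this is a contradiction. The pace is therefore $P_+$ on $[4\eps,1]$.
\end{proof}

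\subsection{Example 1: Two-Member Ensembles}\label{sec:two}

The first example shows that both constants in \eqref{eq:main} are sharp for the system.

\begin{theorem}\label{thm:two}
Fix $\kappa\in(0,1)$ and weights $p_1,p_2>0$ of sum $1$.
\begin{itemize}
\item[(a)] Let $\Lambda>0$ and $1\le\Gamma<e^{2\Lambda}$. There are two smooth currents, of unsteadiness at most $\Lambda$, for which \eqref{eq:HJ} has a classical solution with $U-\ul>\Gamma(u-\ul)$ at $\bx_E$.
\item[(b)] Let $1\le\Gamma<p_1K+p_2$. There are two smooth currents for which \eqref{eq:HJ} has a classical solution with $U>\Gamma u$ at $\bx_E$.
\item[(c)] In each of (a) and (b) there is also a pair of smooth currents, subject to the same bounds, for which every weak solution satisfies the stated inequality. For this pair, no weak solution has $U=u$.
\end{itemize}
\end{theorem}

Part (c) does not assert that a weak solution exists.

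\begin{proof}
We choose $\eps$ small, then $\delta>0$ small, and then an integer $k$ large. The symbol $o(1)$ refers to $k\to\infty$. Take $\zeta$ smooth, and let $b\ge0$ be smooth and compactly supported in $(0,\eps/2)$, with $\int b=1$. Put $\alpha_1=\cos^2k\varphi$, $\alpha_2=\sin^2k\varphi$, and
\[
c_1=\frac{\delta}{p_1}\,b(r)\alpha_1,\qquad c_2=(1+\tau)\frac{\delta}{p_2}\,b(r)\alpha_2 .
\]
We take $\tau=0$ for (a) and (b), and $\tau=\eps$ for (c).

\emph{The first stage.} The axis has $(y_1,y_2)=(\delta/p_1,0)$. The \emph{detour} follows the ray $\varphi=\pi/(2k)$ up to $r=\eps/2$, turns onto the axis by $r=\eps$, and stays there. By Lemma~\ref{lem:radial}, it has
\[
(y_1,y_2)=\big(0,(1+\tau)\delta/p_2\big)+o(1).
\]
We claim that in every case under consideration, a returned path to $\bx_E$ has
\begin{equation}\label{eq:trap}
y_1\ge\delta/p_1-o(1).
\end{equation}
For $\tau=0$, we construct below a classical solution that returns the axis. For $\tau=\eps$, take any weak solution. The currents are steady in $r<2\eps$. By (W1) and \eqref{eq:along}, $U(\bx)\le\bar T(\gamma)$ for every path $\gamma$ to $\bx$ in that disc. Each point of the circle $r=\eps$ lies within an angle $\pi/k$ of a ray with $\alpha_1=1$. Lemma~\ref{lem:radial}(ii) therefore gives $U\le\eps+\delta+o(1)$ uniformly on the circle.

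For a returned path to $\bx_E$, put $\vartheta=\int b(\rho)\alpha_1(\varphi)\rho'\,ds\in[0,1]$. By (W2) and \eqref{eq:first},
\[
\delta+o(1)\ge p_1y_1+p_2y_2\ge\delta\vartheta+(1+\eps)\delta(1-\vartheta).
\]
Thus $\vartheta=1-o(1)$. Since $p_1y_1\ge\delta\vartheta$, we obtain \eqref{eq:trap}, uniformly over all weak solutions.

\emph{The second stage for regret.} Let $\lambda=(1-\eps)\Lambda$ and $\beta=e^{\lambda\ell}$. Let $Z(r)$ solve $Z'=\delta b+\lambda\zeta Z$ with $Z(0)=0$, so that $0\le Z\le\delta e^{2\lambda}$. With $A=3e^{2\lambda}/\min_ip_i$, choose a smooth function $h$ such that $0\le h'\le1$, $|h|\le2A\delta$, and $h(z)=z$ for $|z|\le A\delta$. Set
\[
G_1=\lambda h(z),\qquad G_2=\lambda\big(2Z(r)\alpha_2/p_2-h(z)\big).
\]
Then $|g_i|=O(\delta)$ uniformly in $k$, and $|\partial_zg_i|\le\lambda$. For small $\delta$, the speed bound holds and the unsteadiness is at most $\Lambda$, by Lemma~\ref{lem:radial}(iv). If $\tau=0$, substitution shows that the delays along the rays are $Z_i=Z\alpha_i/p_i$. Their mean is $Z(r)$, so Lemma~\ref{lem:radial}(iii) gives the required classical solution.

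We have $G_2\ge-\lambda h$, with equality on the axis. For $0\le y\le3\delta/\min_ip_i$,
\[
\phi_{\lambda h}(y)=\beta y,\qquad\phi_{-\lambda h}(y)=y/\beta .
\]
By \eqref{eq:second}, $u_i(\bx_E)\ge1$. Using the detour for forecast $1$ and the axis for forecast $2$, we find $\ul(\bx_E)=1+o(1)$. The detour and \eqref{eq:trap} give, respectively,
\[
u(\bx_E)\le1+(1+\eps)\delta/\beta+o(1),\qquad U(\bx_E)\ge1+\beta\delta-o(1).
\]
As $\eps\to0$, the ratio $\beta^2/(1+\eps)$ tends to $e^{2\Lambda}$. This proves (a) and its counterpart in (c).

\emph{The second stage for total time.} Let $\omega=\delta/(3p_1)$, take $H$ smooth, and set
\[
G_1=C_\omega(r,z+\delta\alpha_2/p_1),\qquad G_2=P_--1 .
\]
Take $\delta$ so small that $1+c_i\le P_+$ and $3\delta\le\eps\min_ip_i$. If $\tau=0$, then on every ray the function $Z_1+\delta\alpha_2/p_1$ equals $\delta/p_1$ at $r=\eps$ and solves $dz/dr=\zeta C_\omega(r,z)$ afterwards. It is therefore independent of $\varphi$ for $r\ge\eps$. In the same range, $Z_2=\delta\alpha_2/p_2+z_0(r)$. For $r\le\eps$, the mean delay is $\delta\int_0^rb$. Hence Lemma~\ref{lem:radial}(iii) again gives the classical solution.

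We have $G_1\ge C_\omega$, with equality on the axis. For large $k$, the detour has $y_1\le\omega$ and $y_2\le\eps$, so it takes time at most $P_-+4\eps$ under both forecasts. A returned path has $y_1\ge2\omega$ by \eqref{eq:trap}. Lemma~\ref{lem:cliff} and \eqref{eq:second} now give
\[
u(\bx_E)\le P_-+4\eps,\qquad U(\bx_E)\ge p_1(1-4\eps)P_++p_2P_- .
\]
The ratio of these bounds tends to $p_1K+p_2$ as $\eps\to0$. This proves (b) and its counterpart in (c).
\end{proof}

\begin{remark}
Proposition~1 of~\cite{VBL} derives \eqref{eq:HJ} for $u$ under an assumption of smoothness. Parts (a) and (b) show that a smooth solution of the system need not equal $u$. Part (c) shows that the proposition does not extend to weak solutions. In that example, no path to $\bx_E$ is mean-optimal if its initial part up to the circle $r=\eps$ is mean-optimal.
\end{remark}

\subsection{Example 2: Large Ensembles}\label{sec:many}

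The second example shows that the factor in Proposition~\ref{prop:alg}, and the factor $K$ of the straight segment, cannot be improved by a different algorithm.

\begin{theorem}\label{thm:hard}
Fix a rational $\kappa\in(0,1)$, and assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{itemize}
\item[(a)] Let $\Lambda>0$ be rational and $1\le\Gamma<e^{2\Lambda}$. No polynomial planner guarantees
\[
R(\hat\gamma)\le\Gamma\big(u(\bx_E)-\ul(\bx_E)\big)+\eta
\]
on all ensembles of unsteadiness at most $\Lambda$. This holds even for equal weights and currents that are $\Lambda$-Lipschitz in $\bx$ and in $t$.
\item[(b)] Let $1\le\Gamma<K$. No polynomial planner guarantees $\bar T(\hat\gamma)\le\Gamma u(\bx_E)$ on all ensembles. This holds even for equal weights and currents with Lipschitz constant $O(\log n)$, where the implied constant depends on $\kappa$ and $\Gamma$.
\end{itemize}
\end{theorem}

The reduction rests on the difficulty of concentrating all delay on a few forecasts. The following lemma is proved in Appendix~A.

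\begin{lemma}\label{lem:lc}
Let $1/\eps\ge10$ be an integer. There are an integer $q$ and a polynomial-time map from 3-SAT formulas to arrays of rationals $Y_{ija}\in[0,1]$, indexed by $i\le n$, $j\le N$ and $a\le q$ with $N\le n$, as follows. For a family $\mu=(\mu_j)_{j\le N}$ of probability distributions on $\{1,\dots,q\}$, put $Y_i(\mu)=\sum_{j,a}Y_{ija}\mu_j(a)$. Call $\mu$ pure if each $\mu_j$ is a point mass.
\begin{itemize}
\item[(i)] For every formula, $\frac1n\sum_i\min_{\mu\ \mathrm{pure}}Y_i(\mu)\le\eps^2$.
\item[(ii)] If the formula is satisfiable, some pure $\mu$ has $Y_i(\mu)=1$ for $\eps n$ indices $i$, and $Y_i(\mu)=0$ for the others.
\item[(iii)] If it is unsatisfiable, every $\mu$ has $Y_i(\mu)\ge(1-\eps)\eps$ for at least $(1-\eps)n$ indices $i$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We choose a small constant $\eps$ with $1/\eps$ an integer, apply Lemma~\ref{lem:lc}, and set $p_i=1/n$. We then choose a small rational constant $\sigma_0\le\eps^2$, independent of the formula. Take $\zeta$ piecewise linear.

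\emph{The first stage.} Put
\[
d=\frac{\eps}{2N+1},\qquad\sigma=\sigma_0d^2,\qquad\delta=\sigma^3,\qquad\varphi_a=\frac{a\sigma^2}{q}\quad(a=1,\dots,q).
\]
Let $b_j$ be the symmetric tent function of integral $1$ on $[(2j-1)d,2jd]$. Let $\chi_1,\dots,\chi_q$ be the piecewise linear partition of unity on the circle with nodes $\varphi_1,\dots,\varphi_q$, so that $\chi_a(\varphi_a)=1$. Define
\[
c_i(r,\varphi)=\delta\sum_{j,a}Y_{ija}\,b_j(r)\chi_a(\varphi).
\]
Since $r\ge d$ on the support of $c_i$,
\begin{equation}\label{eq:small}
c_i/r\le2\delta/d^2,\qquad|\partial_rc_i|\le4\delta/d^2,\qquad|\partial_\varphi c_i|/r\le2q\sigma_0 .
\end{equation}
The currents of the first stage and their gradients are thus $O(q\sigma_0)$.

Any path to $\bx_E$ defines probability distributions $\mu_j(a)=\int b_j(\rho)\chi_a(\varphi)\rho'\,ds$. By \eqref{eq:first},
\begin{equation}\label{eq:sound}
y_i\ge\delta Y_i(\mu)\qquad\text{for all }i.
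\end{equation}
Conversely, let $\mu$ be pure, with $\mu_j$ concentrated at $a_j$. Cross the support of each $b_j$ on the ray $\varphi_{a_j}$. In the current-free annulus that follows, turn to the next ray, or to the axis if $j=N$. Then follow the axis. By Lemma~\ref{lem:radial}(ii), the $N$ turns cost at most $N\sigma^4/(2d)\le\eps^2\delta$ in total. This path has
\begin{equation}\label{eq:complete}
y_i\le\delta Y_i(\mu)+\eps^2\delta\qquad\text{for all }i.
\end{equation}

\emph{The second stage for (a).} Let $\lambda=(1-\eps)\Lambda$, $\beta=e^{\lambda\ell}$, $B=\lceil e^\Lambda\rceil$ and $\omega=B\eps\delta$. Assume $B\eps\le1$. For every $i$, take
\[
G_i=G(z):=\lambda\max\{-2\delta,\ \omega-|z-\omega|\}.
\]
This function is $\lambda$-Lipschitz and of size $O(\delta)$. For small $\sigma_0$, estimate \eqref{eq:small} and Lemma~\ref{lem:radial}(iv) show that the currents have speed at most $\kappa$, are $\Lambda$-Lipschitz in $\bx$ and in $t$, and have unsteadiness at most $\Lambda$.

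We have $G(z)\le\lambda z$ for $z\ge0$, with equality on $[0,\omega]$. We also have $G(z)\le\lambda(2\omega-z)$ for $z\le2\delta$. Comparison with these two linear equations gives
\begin{equation}\label{eq:amp}
\begin{aligned}
0\le\phi_G(y)&\le\beta y&&\text{for $y\ge0$, and $\phi_G(y)=\beta y$ for $0\le y\le\eps\delta$,}\\
\phi_G(y)&\le2\omega+y/\beta&&\text{for }0\le y\le2\delta .
\end{aligned}
\end{equation}
Thus small delays are multiplied by $\beta$, while large ones are nearly divided by $\beta$.

Choose the best pure $\mu$ separately for each forecast. Lemma~\ref{lem:lc}(i), together with \eqref{eq:second}, \eqref{eq:complete} and \eqref{eq:amp}, gives
\[
1\le\ul(\bx_E)\le1+2B\eps^2\delta .
\]
If the formula is satisfiable, Lemma~\ref{lem:lc}(ii) gives
\[
u(\bx_E)\le1+\eps\Big(2\omega+\frac{(1+\eps^2)\delta}{\beta}\Big)+\beta\eps^2\delta\le1+\eps\delta\Big(\frac1\beta+4B\eps\Big).
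\]
In this case a planner as in (a), run with $\eta=\eps^2\delta$, would output a polygon with
\begin{equation}\label{eq:yes}
\bar T(\hat\gamma)\le1+\eps\delta\Big(\frac\Gamma\beta+(4\Gamma B+2B+1)\eps\Big).
\end{equation}
If the formula is unsatisfiable, Lemma~\ref{lem:lc}(iii) and \eqref{eq:sound} show that every path to $\bx_E$ has
\begin{equation}\label{eq:no}
\bar T(\gamma)\ge1+\eps\delta\,(1-\eps)^2\beta .
\end{equation}
As $\eps\to0$, we have $\beta\to e^\Lambda$, and $\Gamma e^{-\Lambda}<e^\Lambda$. For small $\eps$, the right side of \eqref{eq:no} therefore exceeds that of \eqref{eq:yes} by a positive constant times $\delta$.

\emph{The second stage for (b).} Let $\omega=\eps\delta/4$ and $G_i=C_\omega$, with $H(w)=\min\{P_+-P_-,\lambda_\omega\max\{w,0\}\}$. For small $\sigma_0$, the speed bound holds. The Lipschitz constant of the currents is $O(\lambda_\omega)=O(\log n)$. Note that $\eps^2\delta\le\omega$ and $(1-\eps)\eps\delta\ge2\omega$, and that the path in \eqref{eq:complete} has length at most $2$. Lemmas~\ref{lem:cliff} and~\ref{lem:lc} give
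\[
\begin{aligned}
u(\bx_E)&\le P_-+4\eps+2\eps P_+&&\text{if the formula is satisfiable,}\\
u(\bx_E)&\ge(1-\eps)(1-4\eps)P_+&&\text{otherwise.}
\end{aligned}
\]
For small $\eps$, the second bound exceeds $\Gamma$ times the first by a positive constant.

\emph{Deciding the formula.} In both parts, the currents are given by explicit formulas of polynomial size, $1/\delta$ is polynomial in $N$, and $L=O(\log n)$. We may assume that the planner's polygon has length at most $K+1$, since otherwise the straight segment is better. The factor $e^{L(K+1)}$ in \eqref{eq:flow} is polynomial in $n$. Euler's method therefore evaluates $\bar T(\hat\gamma)$ to any inverse-polynomial accuracy in polynomial time. By the gaps just proved, this value decides whether the formula is satisfiable.
\end{proof}

\begin{remark}
In part (a), the regrets of the hard ensembles are polynomially small in $N$, so the statement concerns relative accuracy in the regret. In part (b), the loss is a fixed fraction of the whole travel time.
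\end{remark}

\subsection{Example 3: Divergence-Free Currents}\label{sec:div}

Radial currents have sources and sinks. The last example shows that hardness does not depend on them.

\begin{proposition}
Both parts of Theorem~\ref{thm:hard} hold for smooth divergence-free currents with equal weights, if the restrictions on their Lipschitz constants are replaced by a polynomial bound in $n$.
\end{proposition}

\begin{proof}
Start from an ensemble of the preceding proof. Construct it with slightly smaller values of $\kappa$ and, in part (a), of $\Lambda$, keeping $\Gamma$ below the threshold. We replace the rays $\varphi_a$ by parallel lanes in Cartesian coordinates $(x_1,x_2)$.

Let $f_{ia}(x_1,t)$ be the radial component of \eqref{eq:radial} at $(r,\varphi)=(x_1,\varphi_a)$, extended by zero for $x_1\le0$. These functions have a common Lipschitz constant $M=O(\log n)$. Let $\nu$ be the bound on $|f_{ia}|$ from the construction, which is $O(\sigma_0)$ in part (a). Let $\tilde f_{ia}$ be the mollification of $f_{ia}$ at scale $h$. Choose a bounded smooth function $\chi$ with $0\le\chi'\le1=\chi'(0)$ and with $\chi'$ supported in $(-\frac12,\frac12)$. Define
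\[
\psi_i=-\nu x_2+h^2\sum_{a=1}^q\chi(x_2/h^2-a)\big(\tilde f_{ia}(x_1,t)+\nu\big),
\qquad
\bv_i=(\partial_{x_2}\psi_i,\,-\partial_{x_1}\psi_i).
\]
These currents are smooth and divergence-free. At any point, let $x_2=ah^2$ be the nearest lane. The first component of $\bv_i$ lies in $[-\nu,\tilde f_{ia}]$, and it equals $\tilde f_{ia}$ on the lane. Its time derivative is bounded by $\|\partial_tf_{ia}\|_\infty$. The second component and its time derivative are $O(Mh)$. For small $h$, the required bounds on the speed and the unsteadiness follow as in Lemma~\ref{lem:radial}(iv).

Let $\rho$ now be the running maximum of $x_1$ along a path, and put $z_i=t_i-\rho$. Applying \eqref{eq:gauge} with $\be=(1,0)$, as in Lemma~\ref{lem:radial}(i), gives
\[
z_i'\ge\rho'\big(g_i(\rho,\varphi_a,z_i)-O(Mh)\big),
\]
where $a$ is the index of the nearest lane. Along a lane, $dz_i/dx_1=g_i(x_1,\varphi_a,z_i)+O(Mh)$. Moving between two lanes, or between a lane and the line $x_2=0$, takes time $O(h^2)$. By Gronwall's inequality, each bound on an arrival time in the preceding proof holds with an additional error of at most $h\,n^{O(1)}$. A sufficiently small inverse polynomial $h$ preserves the gaps. The new currents have polynomial Lipschitz constants and can be evaluated by quadrature, and still $L=O(\log n)$. The formula is then decided as before.
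\end{proof}

\section{Conclusion}\label{sec:5}

For time-dependent currents, the Hamilton-Jacobi system of~\cite{VBL} is an approximation to mean-time path planning. On ensembles of unsteadiness at most $\Lambda$, its worst-case factor for regret is exactly $e^{2\Lambda}$. A single-label discretization attains this factor up to an additive tolerance, and no polynomial planner attains a smaller one unless $\mathrm{P}=\mathrm{NP}$. With no bound on the unsteadiness, the same hypothesis rules out any improvement on the straight line's worst-case factor for the mean travel time.

Several questions are not settled here. We have not proved that weak solutions exist in general, and we have not analyzed the Lax-Friedrichs iteration of~\cite{VBL}. Theorem~\ref{thm:upper} applies to a limit of that iteration only if the limit satisfies (W1) and (W2). The hardness results use a growing number of forecasts and no uniform bound on the second derivatives of the currents, so they do not exclude better methods for small or very smooth ensembles. Finally, we do not know the best polynomial-time factor for the mean travel time itself when both $\kappa$ and $\Lambda$ are prescribed.

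\section*{Appendix A. Proof of Lemma~\ref{lem:lc}}

A \emph{label cover} instance consists of a simple bipartite graph $(V,W,\mathcal E)$ without isolated vertices, finite alphabets $\mathcal A$ and $\mathcal B$, and a map $\pi_{jw}:\mathcal A\to\mathcal B$ for each edge $jw$. A labeling assigns $a_j\in\mathcal A$ to each $j\in V$ and $b_w\in\mathcal B$ to each $w\in W$. It satisfies the edge $jw$ if $\pi_{jw}(a_j)=b_w$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

We use the following standard consequence of the PCP theorem~\cite{AS,ALMSS} and the parallel repetition theorem~\cite{Raz}. For every $s>0$, there are alphabets $\mathcal A,\mathcal B$ and a polynomial-time reduction that maps satisfiable 3-SAT formulas to instances of value $1$, and unsatisfiable formulas to instances of value at most $s$.

Take $s=\eps^4$. Replace the alphabets by $\mathcal A\times\{0,1\}$ and $\mathcal B\times\{0,1\}$, and let every map copy the extra bit. The value is unchanged, and every $\pi_{jw}$ now takes at least two values. We keep the names of the alphabets, and write $V=\{1,\dots,N\}$ and $\mathcal A=\{1,\dots,q\}$.

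An index $i$ is a pair consisting of an edge and a map $f:\mathcal B\to\{1,\dots,1/\eps\}$. Thus $n=|\mathcal E|\,\eps^{-|\mathcal B|}\ge N$. Given $i$, let $w$ be the endpoint of its edge in $W$, and let $S=f^{-1}(1)$. Put $Y_{ija}=1/\deg w$ if $jw\in\mathcal E$ and $\pi_{jw}(a)\in S$, and $Y_{ija}=0$ otherwise.

For a uniformly random $i$, the vertex $w$ is chosen with probability proportional to its degree. The set $S$ is independent of $w$ and contains each element of $\mathcal B$ independently with probability $\eps$. Moreover, $Y_i(\mu)=\nu_w(S)$ for the probability distribution
\[
\nu_w(b)=\frac1{\deg w}\sum_{j:\,jw\in\mathcal E}\mu_j\big(\pi_{jw}^{-1}(b)\big).
\]

(i) The minimum of $Y_i$ over pure $\mu$ is the fraction of neighbors $j$ of $w$ with $\pi_{jw}(\mathcal A)\subseteq S$. Each such inclusion has probability at most $\eps^2$.

(ii) Take the pure $\mu$ given by a labeling that satisfies all edges. Then $\nu_w$ is the point mass at $b_w$, so $Y_i(\mu)$ is the indicator of $b_w\in S$.

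(iii) Given $w$, the variable $Y_i(\mu)$ has mean $\eps$ and variance
\[
\eps(1-\eps)\sum_b\nu_w(b)^2\le\eps\max_b\nu_w(b).
\]
Draw each $a_j$ from $\mu_j$, and let $b_w$ maximize $\nu_w$. The expected fraction of satisfied edges is $\mathbb E_w\max_b\nu_w(b)$, which is therefore at most $\eps^4$. Hence $Y_i(\mu)$ has variance at most $\eps^5$. By Chebyshev's inequality, $Y_i(\mu)<\eps-\eps^2$ with probability at most $\eps$. \qed

\end{document}
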